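# The Exact Convergence Region of Power Series Based Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

***Abstract*—Power series based iterative hard thresholding (PSIHT) multiplies the residual by a matrix $q(\mathbf{AA}^H)$ before each gradient step, where $\mathbf A$ is the sensing matrix. Bapat and Chakraborty proved convergence when the values of $q$ on the spectrum of $\mathbf{AA}^H$ lie in a window set by the restricted isometry constant (RIC). We replace this window by the exact region of convergence. For every $q$, every spectrum and every bound on $\delta_{3K}$, we give an explicit criterion. When it holds, PSIHT recovers all $K$-sparse signals at a linear rate and is stable under noise. When it is strictly violated, some matrix with that spectrum and RIC bound makes PSIHT fail from the zero vector, without noise. The region strictly contains the known window. Its boundary comes from false fixed points for short steps and from cycles of period two for long steps. We also enlarge the known region for the pursuit version of the algorithm.**

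***Index Terms*—Compressed sensing, hard thresholding, power series, restricted isometry constant, sharp recovery condition.**

## I. Introduction

We study the recovery of a $K$-sparse vector $\mathbf x\in\mathbb C^N$ from $\mathbf y=\mathbf{Ax}+\mathbf e$, where $\mathbf A\in\mathbb C^{m\times N}$ and $m<N$. Iterative hard thresholding (IHT) [1] and hard thresholding pursuit (HTP) [2] do this with gradient steps on the squared residual. Null space tuning [3], pseudo-inverse methods [4] and Newton step methods [5] precondition those steps.

Bapat and Chakraborty [6] described such preconditioners by a power series $q(\mathbf{AA}^H)$, which gives two families of algorithms, PSIHT and PSHTP. Let $\beta_{\min}$ and $\beta_{\max}$ be the extreme values of $q$ on the spectrum, and let $\eta=(\sqrt5+1)/2$. Their main result [6, Theorem 4.1] is that PSIHT converges if

$$\frac{1-1/\eta}{1-\delta_{3K}}<\beta_{\min}\le\beta_{\max}<\frac{1+1/\eta}{1+\delta_{3K}}.\tag{1}$$

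It rests on the tight one-step thresholding bound of [7], [8]. The same window results for IHT when the heavy-ball analysis of [9] or the recent scaled-gradient analysis of [10] is specialized to that algorithm. Sufficient conditions of order $2K$ appear in [11], [12]. For steps short enough to decrease the objective, Cartis and Thompson [13] obtain recovery conditions by excluding false fixed points. None of these works determines which preconditioners succeed.

This paper settles that question for PSIHT, apart from the boundary of the region. From $q$, the spectrum and the RIC bound we compute an interval with midpoint $\mu$ and radius $r$, and we identify a critical radius $R(\mu)$ for $0<\mu<2$.

- If $r<R(\mu)$, PSIHT converges linearly and stably from every sparse initial point (Theorem 4.1).
- If $r>R(\mu)$, or if the interval extends beyond $2$, PSIHT can fail from $\mathbf x^0=\mathbf 0$ (Theorem 4.2).

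For PSHTP we improve [6, Theorem 4.2] to a condition that is sharp in the limit of vanishing RIC (Theorem 4.3).

Our analysis of PSIHT uses an energy of two consecutive iterates. This device comes from the theory of symmetric neural networks, where it shows that limit cycles have period at most two [14], [15]. We combine it with a sharp inequality for pairs of thresholded vectors. In this way the fixed point approach of [13] extends to steps that can increase the objective.

## II. The Algorithms

### A. Notations and Assumptions

We write $\|\cdot\|$ for the Euclidean and spectral norms. The vector $\mathbf v_T$ agrees with $\mathbf v$ on $T$ and is zero on the complement $\overline T$. We put $S=\operatorname{supp}(\mathbf x)$. The RIC $\delta_k$ is the least $\delta$ such that $|\|\mathbf{Av}\|^2-\|\mathbf v\|^2|\le\delta\|\mathbf v\|^2$ for all $k$-sparse $\mathbf v$. The operator $H_K$ returns a nearest $K$-sparse vector, with ties broken arbitrarily.

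Let $\Lambda$ be the set of nonzero eigenvalues of $\mathbf{AA}^H$. As in [6], $q$ is positive on $\Lambda$, with extreme values $\beta_{\min}$ and $\beta_{\max}$ there. Put $f(t)=tq(t)$ on $\Lambda$ and $f(0)=0$, and define

$$\mathbf B=\mathbf A^Hq(\mathbf{AA}^H)\mathbf A=f(\mathbf A^H\mathbf A),\qquad \mathbf g=\mathbf A^Hq(\mathbf{AA}^H)\mathbf e .$$

### B. Power Series Based Iterations

Both algorithms start from a $K$-sparse $\mathbf x^0$. With $\mathbf h^n=\mathbf x^n-\mathbf x$, they form

$$\mathbf z^{n+1}=\mathbf x^n+\mathbf A^Hq(\mathbf{AA}^H)(\mathbf y-\mathbf{Ax}^n)=\mathbf x+(\mathbf I-\mathbf B)\mathbf h^n+\mathbf g.\tag{2}$$

PSIHT sets $\mathbf x^{n+1}=H_K[\mathbf z^{n+1}]$. PSHTP takes for $\mathbf x^{n+1}$ the minimizer of $\|\mathbf y-\mathbf{Av}\|$ over vectors supported in $\operatorname{supp}(H_K[\mathbf z^{n+1}])$.

Our guarantees use any numbers $0<\ell\le L$ such that

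$$\ell\|\mathbf v\|^2\le\langle\mathbf{Bv},\mathbf v\rangle\le L\|\mathbf v\|^2\quad\text{for all $3K$-sparse }\mathbf v.\tag{3}$$

Throughout,

$$\mu=\frac{L+\ell}2,\qquad r=\frac{L-\ell}2,\qquad \nu=2-\mu,\qquad \mathbf D=\mu\mathbf I-\mathbf B .$$

If $|U|\le3K$ and $\operatorname{supp}(\mathbf v)\subseteq U$, then

$$\|(\mathbf{Dv})_U\|\le r\|\mathbf v\|,\qquad \|\mathbf g_U\|\le\varepsilon:=\sqrt{L\beta_{\max}}\,\|\mathbf e\|.\tag{4}$$

The first bound restates (3). The second follows by duality from $\|q(\mathbf{AA}^H)\mathbf{Av}\|^2\le\beta_{\max}\langle\mathbf{Bv},\mathbf v\rangle$.

## III. Preliminaries

We first find the best constants in (3) that the spectrum and the RIC can provide.

*Definition 3.1:* Let $0<\delta<1$, and let $\Lambda\subset(0,\infty)$ be finite with $\max\Lambda>1-\delta$. Let $\mathcal P$ be the set of probability measures on $\Lambda\cup\{0\}$ with mean in $[1-\delta,1+\delta]$. Define

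$$\ell_*=\min_{\pi\in\mathcal P}\int f\,d\pi,\qquad L_*=\max_{\pi\in\mathcal P}\int f\,d\pi .$$

The assumption on $\max\Lambda$ holds whenever $m<N$ and $\delta_{3K}\le\delta$ [6, Section V]. Both numbers are values of linear programs, and

$$(1-\delta)\beta_{\min}\le\ell_*<L_*\le(1+\delta)\beta_{\max}.\tag{5}$$

For the strict inequality, take a measure in $\mathcal P$ with mean above $1-\delta$ and move a little mass to $0$. The outer inequalities are equalities if $\min\Lambda\ge1+\delta$.

*Lemma 3.1:* (a) If $\mathbf{AA}^H$ has nonzero spectrum $\Lambda$ and $\delta_{3K}\le\delta$, then (3) holds with $(\ell,L)=(\ell_*,L_*)$.

(b) Let $\mathbf B_1$ be Hermitian with spectrum in $(\ell_*,L_*)$, and let $K\ge1$ and $\epsilon>0$. There is a matrix $\mathbf A$ with $m<N$ and $\delta_{3K}\le\delta$ such that $\mathbf{AA}^H$ has spectrum exactly $\Lambda$ and, for some $J$, all entries of $\mathbf B-\mathbf I_J\otimes\mathbf B_1$ have modulus at most $\epsilon$.

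*Proof:* (a) The spectral measure $\pi$ of $\mathbf A^H\mathbf A$ at a $3K$-sparse unit vector $\mathbf v$ has mean $\|\mathbf{Av}\|^2$. Hence $\pi\in\mathcal P$, and $\int f\,d\pi=\langle\mathbf{Bv},\mathbf v\rangle$.

(b) The measures with full support and mean in $(1-\delta,1+\delta)$ form a convex dense subset of $\mathcal P$. Their integrals of $f$ therefore cover $(\ell_*,L_*)$. Write the spectral decomposition $\mathbf B_1=\sum_j\gamma_j\mathbf P_j$. Choose such measures $\pi_j$ with $\int f\,d\pi_j=\gamma_j$, and call their means $m_j$.

Let $\mathbf C_j$ be a $J\times J$ circulant matrix whose eigenvalues are drawn independently from $\pi_j$. Each entry of $\mathbf C_j$ or $f(\mathbf C_j)$ is an average of $J$ independent bounded variables. The expectations of these matrices are $m_j\mathbf I$ and $\gamma_j\mathbf I$. By Hoeffding's inequality and a union bound, with probability tending to one, all entries are within $J^{-1/3}$ of their expectations and every point of $\Lambda\cup\{0\}$ is drawn.

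Fix such an outcome and put $\mathbf G=\sum_j\mathbf C_j\otimes\mathbf P_j$. Its spectrum is $\Lambda\cup\{0\}$, and $f(\mathbf G)=\sum_jf(\mathbf C_j)\otimes\mathbf P_j$. Up to entrywise errors $O(J^{-1/3})$, the matrices $\mathbf G$ and $f(\mathbf G)$ equal $\mathbf I_J\otimes\sum_jm_j\mathbf P_j$ and $\mathbf I_J\otimes\mathbf B_1$. So for large $J$, all principal submatrices of $\mathbf G$ of order $3K$ have spectrum in $[1-\delta,1+\delta]$. Factor $\mathbf G=\mathbf A^H\mathbf A$ with $\mathbf A$ of full row rank. ∎

We now define the critical radius. For $0<\mu<2$ and $0\le\rho<\min\{\mu,\nu\}$, put

$$a_\rho=\mu^2-\rho^2,\qquad b_\rho=\nu^2-\rho^2,\qquad \chi_\rho(w)=\frac{4w}{1+w}-\rho^2(1+w).$$

Since $\mu+\nu=2$,

$$wa_\rho+b_\rho-\chi_\rho(w)=\frac{(w\mu-\nu)^2}{1+w}.\tag{6}$$

Suppose $\mu>1$. On $[0,\nu/\mu]$ we have $\chi_\rho'\ge a_\rho>0$, and (6) gives $\chi_\rho(0)<2b_\rho<\chi_\rho(\nu/\mu)$. So $\chi_\rho(w)=2b_\rho$ has exactly one root in $(0,\nu/\mu)$, namely

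$$w_\rho=\frac4{2-b_\rho+\sqrt{(2-b_\rho)^2-4\rho^2}}-1 .$$

*Definition 3.2:* For $0<\mu\le1$, let

$$R(\mu)=\frac{\sqrt{1+4\mu^2}-1}2,\qquad w=\frac\nu\mu .$$

For $1<\mu<2$, let $R(\mu)$ be the smallest $\rho\in(0,\nu)$ satisfying

$$\rho^2\left(\frac{w_\rho}{a_\rho}+\frac1{b_\rho}\right)=2b_\rho,\tag{7}$$

and let $w=w_{R(\mu)}$. We abbreviate $R=R(\mu)$, $a=a_R$, $b=b_R$ and $\chi=\chi_R(w)$.

Equation (7) has a root because its left side vanishes at $0$ and tends to infinity as $\rho\to\nu$. In both cases,

$$\max\left\{\frac{2wR^2}a,\ R^2\Big(\frac wa+\frac1b\Big)\right\}\le c_0:=2\min\{wa,b\}\le\chi.\tag{8}$$

Indeed, for $\mu\le1$ we have $a=R$, $w\ge1$, $wa\le b$ and $\chi=wa+b$. For $\mu>1$ we have $\chi=2b$, so $wa\ge b$ by (6), and (8) follows from (7) and $w/a<1/b$. In the latter case (7) also gives $R^2(a^{-2}+b^{-2})\le2$, so

$$R^2\le ab<a^2\qquad(\mu>1).\tag{9}$$

Given vectors $\mathbf x,\mathbf v^0,\mathbf v^1,\mathbf u^0,\mathbf u^1$, we use the notation

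$$\mathbf p=\frac{\mathbf v^0+\mathbf v^1}2-\mathbf x,\qquad \mathbf s=\frac{\mathbf v^0-\mathbf v^1}2,\qquad \mathbf u^\pm=\frac{\mathbf u^0\pm\mathbf u^1}2,$$

$$F_i^+=4|u_i^++\mu p_i|^2-4R^2|p_i|^2,\qquad F_i^-=4|u_i^-+\nu s_i|^2-4R^2|s_i|^2,$$

and the norm $\|(\mathbf p,\mathbf s)\|_w=(w\|\mathbf p\|^2+\|\mathbf s\|^2)^{1/2}$. In the next lemma, $\mathbf v^j$ and $\mathbf u^j$ stand for the parts kept and discarded by a thresholding step.

*Lemma 3.2:* Let $\mathbf x$ be supported in $S$. For $j=0,1$, suppose that $\mathbf v^j$ is supported in $T_j$, that $\mathbf u^j$ vanishes on $T_j$, and that $\|\mathbf u^j_S\|\le\|\mathbf v^j_{\overline S}\|$. Then

$$\|(\mathbf u^++\mu\mathbf p,\ \mathbf u^-+\nu\mathbf s)\|_w\ge R\,\|(\mathbf p,\mathbf s)\|_w.$$

*Proof:* Put $\Phi_i=wF_i^++F_i^-$. We need $\sum_i\Phi_i\ge0$. This follows from the hypothesis once we show

$$\Phi_i\ge-c_0(|u_i^0|^2+|u_i^1|^2)\quad(i\in S),\qquad \Phi_i\ge c_0(|v_i^0|^2+|v_i^1|^2)\quad(i\notin S).\tag{10}$$

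Completing the square in $p_i$ and in $s_i$ gives $F_i^+\ge-4R^2|u_i^+|^2/a$ and $F_i^-\ge-4R^2|u_i^-|^2/b$. There are five cases.

1. Let $i\in S\cap(T_0\cup T_1)$. One of $u_i^0,u_i^1$ is zero, so $4|u_i^\pm|^2=|u_i^0|^2+|u_i^1|^2$. Hence $\Phi_i\ge-R^2(w/a+1/b)(|u_i^0|^2+|u_i^1|^2)$.
2. Let $i\in S\setminus(T_0\cup T_1)$. Then $s_i=0$, so $F_i^-\ge0$. Hence $\Phi_i\ge-(2wR^2/a)(|u_i^0|^2+|u_i^1|^2)$.
3. Let $i\notin S$ lie in both $T_j$. Then $\Phi_i=4wa|p_i|^2+4b|s_i|^2\ge c_0(|v_i^0|^2+|v_i^1|^2)$.
4. Let $i\notin S$ lie in exactly one of them, say $T_0$. Then
$$\Phi_i=w|\mu v_i^0+u_i^1|^2+|\nu v_i^0-u_i^1|^2-R^2(1+w)|v_i^0|^2\ge\chi|v_i^0|^2,$$
because $w|\xi|^2+|\xi'|^2\ge\frac w{1+w}|\xi+\xi'|^2$ for all $\xi,\xi'\in\mathbb C$.
5. Let $i\notin S\cup T_0\cup T_1$. Then $p_i=s_i=0$ and $\Phi_i\ge0$.

In each case (8) gives (10). ∎

The constant $R$ cannot be increased, and the extremal vectors give orbits of the iteration.

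*Lemma 3.3:* Let $0<\mu<2$ and $r>R(\mu)$. There are a real symmetric $\mathbf B_0$ with $\|\mathbf B_0-\mu\mathbf I\|<r$, and real vectors $\bar{\mathbf x},\mathbf v^0,\mathbf v^1$ whose supports $S,T_0,T_1$ have a common size $K_0$, with the following properties. For $j=0,1$ we have $T_j\ne S$, and

$$\bar{\mathbf z}^j:=\bar{\mathbf x}+(\mathbf I-\mathbf B_0)(\mathbf v^{1-j}-\bar{\mathbf x})$$

agrees with $\mathbf v^j$ on $T_j$. Its entries have modulus at least $1$ on $T_j$ and less than $1$ elsewhere.

*Proof:* Use the notation above with $\bar{\mathbf x}$ in place of $\mathbf x$. We construct $\mathbf u^j$ vanishing on $T_j$, and a symmetric $\mathbf D_0$ with $\|\mathbf D_0\|<r$, such that

$$\mathbf D_0\mathbf p=\mathbf u^++\mu\mathbf p,\qquad \mathbf D_0\mathbf s=-(\mathbf u^-+\nu\mathbf s).\tag{11}$$

For $\mathbf B_0=\mu\mathbf I-\mathbf D_0$, these equations say that $\bar{\mathbf z}^j=\mathbf v^j+\mathbf u^j$. Recall that a nonzero real vector can be mapped to any real vector by a symmetric matrix whose norm is the ratio of their lengths, namely a scaled reflection.

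*Case $\mu\le1$.* Take $\bar{\mathbf x}=(\mu/a,0)$, $\mathbf v^0=\mathbf v^1=(0,1)$ and $\mathbf u^0=\mathbf u^1=(\tau,0)$. Then $\mathbf s=\mathbf u^-=\mathbf 0$. At $\tau=1$ we have $\sum_iF_i^+=4(a-R^2/a)=0$. So for $\tau$ slightly below $1$, $\|\mathbf u^++\mu\mathbf p\|<r\|\mathbf p\|$, and $\mathbf D_0$ exists.

*Case $\mu>1$.* Put

$$c=\frac2{1+w}-\mu,\qquad \alpha=\frac4{(1+w)^2}-R^2.$$

Since $0<w<\nu/\mu$, we have $0<c<\nu<1$ and $\alpha>a$. Also $\nu/b>1$. We use three types of coordinates. The last two columns below are evaluated at $\tau=1$, using $\chi=2b$.

| Type | $\bar x_i$ | $(v_i^0,v_i^1)$ | $(u_i^0,u_i^1)$ | $F_i^+$ | $F_i^-$ |
|---|---|---|---|---|---|
| 1 | $\frac\mu{2a}+\frac\nu{2b}$ | $(0,\nu/b)$ | $(\tau,0)$ | $-R^2/a$ | $-R^2/b$ |
| 2 | $0$ | $(1,-1)$ | $(0,0)$ | $0$ | $4b$ |
| 3 | $0$ | $(1,0)$ | $(0,c)$ | $\alpha$ | $2b-w\alpha$ |

Give the types the weights $1$, $(1-\varphi)/2$ and $\varphi$, where $\varphi=R^2/(a\alpha)$. By (9), $0<\varphi<1$. The weighted sum of the $F_i^+$ is zero. The weighted sum of the $F_i^-$ is $2b-R^2/b-wR^2/a$, which is zero by (7).

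Now move $\tau$ slightly below $1$, replace $\varphi$ by a nearby rational, and take $n_1,n_2,n_3$ coordinates of the three types in these proportions. Since $r>R$, continuity gives

$$\|\mathbf u^++\mu\mathbf p\|<r\|\mathbf p\|,\qquad \|\mathbf u^-+\nu\mathbf s\|<r\|\mathbf s\|.$$

Give each coordinate a twin in which the superscripts $0$ and $1$ are exchanged. Both inequalities persist, and $|T_j|=n_1+2n_2+n_3=2n_1=|S|$. Under the exchange of twins, $\mathbf p$ and $\mathbf u^+$ are even, while $\mathbf s$ and $\mathbf u^-$ are odd. The even and odd subspaces are orthogonal, so one scaled reflection on each of them solves (11). ∎

*Lemma 3.4 ([2], [16]; see [6, Lemma 3.5]):* Let $\delta_{2K}\le\delta<1$ and $|T|\le K$. Let $\mathbf x+\mathbf h$ minimize $\|\mathbf y-\mathbf{Av}\|$ over vectors supported in $T$, and put $\varepsilon'=\sqrt{1+\delta}\,\|\mathbf e\|$. Then

$$\|\mathbf h_T\|\le\delta\|\mathbf h\|+\varepsilon',\qquad \|\mathbf h\|\le\frac{\|\mathbf x_{\overline T}\|}{\sqrt{1-\delta^2}}+\frac{\varepsilon'}{1-\delta}.$$

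## IV. Analysis of the Algorithms

### A. Analysis of PSIHT

*Theorem 4.1:* Suppose that (3) holds with $\mu<2$ and

$$r<R(\mu).\tag{12}$$

Put

$$\kappa=\min\{\ell,2-L\},\qquad \Gamma=\frac{4(1+w)}{\min\{1,w\}(R-r)^2},\qquad \psi=\sqrt{1-\frac1{3\Gamma}}<1.$$

Then for all $K$-sparse $\mathbf x,\mathbf x^0$ and all $\mathbf e$, the PSIHT iterates satisfy

$$\|\mathbf x-\mathbf x^n\|\le\frac2{\sqrt\kappa}\,\psi^n\|\mathbf x-\mathbf x^0\|+4\sqrt{\frac{\Gamma L\beta_{\max}}\kappa}\,\|\mathbf e\|.\tag{13}$$

By Lemma 3.1(a), one may take $(\ell,L)=(\ell_*,L_*)$ whenever $\delta_{3K}\le\delta$.

*Proof:* Since $R<\min\{\mu,\nu\}\le1$, we have $\kappa>R-r>0$ and $\Gamma\ge\max\{8,1/\kappa\}$.

*Step 1: a decreasing energy.* Define

$$E(\mathbf h,\mathbf h')=\|\mathbf h\|^2+\|\mathbf h'\|^2-2\operatorname{Re}\langle\mathbf h,(\mathbf I-\mathbf B)\mathbf h'\rangle-2\operatorname{Re}\langle\mathbf g,\mathbf h+\mathbf h'\rangle,$$

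and let $E_n=E(\mathbf h^n,\mathbf h^{n+1})$. The function $E$ is symmetric because $\mathbf B$ is Hermitian. By (2), $E(\mathbf v-\mathbf x,\mathbf h^n)$ equals $\|\mathbf v-\mathbf z^{n+1}\|^2$ plus a term independent of $\mathbf v$. Therefore

$$\Delta_n:=E_n-E_{n+1}=\|\mathbf x^n-\mathbf z^{n+2}\|^2-\|\mathbf x^{n+2}-\mathbf z^{n+2}\|^2\ge0.\tag{14}$$

For the same reason, $E_0\le E(\mathbf h^0,\mathbf 0)\le2\|\mathbf h^0\|^2+\varepsilon^2$.

Fix $n$. Put $\mathbf v^0=\mathbf x^n$, $\mathbf v^1=\mathbf x^{n+1}$, $T_j=\operatorname{supp}(\mathbf v^j)$ and $U=S\cup T_0\cup T_1$, so that $|U|\le3K$. Let $X_n^2=\|\mathbf h^n\|^2+\|\mathbf h^{n+1}\|^2$. The principal submatrix of $\mathbf I-\mathbf B$ on $U$ has norm at most $1-\kappa$. The noise term of $E_n$ has modulus at most $2\sqrt2\,\varepsilon X_n$. Thus

$$\frac\kappa2X_n^2-\frac{4\varepsilon^2}\kappa\le E_n\le3X_n^2+2\varepsilon^2.\tag{15}$$

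*Step 2: the decrease controls the error.* Put

$$\mathbf u^1=(\mathbf z^{n+1}-\mathbf v^1)_U,\qquad \tilde{\mathbf u}^0=(\mathbf z^{n+2}-\mathbf v^0)_U.$$

The pair $(\mathbf v^1,\mathbf u^1)$ satisfies the hypotheses of Lemma 3.2, because thresholding gives $\|\mathbf z^{n+1}_{S\setminus T_1}\|\le\|\mathbf z^{n+1}_{T_1\setminus S}\|$.

The other pair satisfies them approximately. Write $\mathbf z=\mathbf z^{n+2}$ and $t=\|\tilde{\mathbf u}^0_{T_0}\|$. By (14), $\|\mathbf v^0-\mathbf z\|^2\le\|\mathbf v-\mathbf z\|^2+\Delta_n$ for every $K$-sparse $\mathbf v$. The choices $\mathbf v=\mathbf z_{T_0}$ and $\mathbf v=\mathbf z_S$ give

$$t^2\le\Delta_n,\qquad t^2+\|\mathbf z_{S\setminus T_0}\|^2\le\|\mathbf z_{T_0\setminus S}\|^2+\Delta_n.$$

It follows that

$$\|\tilde{\mathbf u}^0_{S\setminus T_0}\|\le\|\mathbf v^0_{\overline S}\|+t+\sqrt{\Delta_n-t^2}\le\|\mathbf v^0_{\overline S}\|+\sqrt{2\Delta_n}.$$

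Set $\tilde{\mathbf u}^0$ to zero on $T_0$. If necessary, scale its part on $S\setminus T_0$ down to norm $\|\mathbf v^0_{\overline S}\|$. The resulting vector $\mathbf u^0$ satisfies the hypotheses of Lemma 3.2, and $\mathbf d=(\mathbf u^0-\tilde{\mathbf u}^0)/2$ has $\|\mathbf d\|\le\sqrt{\Delta_n}$.

By (2),

$$\mathbf u^++\mu\mathbf p=(\mathbf{Dp}+\mathbf g)_U+\mathbf d,\qquad \mathbf u^-+\nu\mathbf s=-(\mathbf{Ds})_U+\mathbf d.$$

Lemma 3.2, (4) and the triangle inequality now give

$$(R-r)\|(\mathbf p,\mathbf s)\|_w\le\sqrt{1+w}\,\big(\sqrt{\Delta_n}+\varepsilon\big).$$

Since $X_n^2=2\|\mathbf p\|^2+2\|\mathbf s\|^2$, we obtain

$$X_n^2\le\Gamma(\Delta_n+\varepsilon^2).\tag{16}$$

*Step 3: the rate.* By (15) and (16), $E_n\le3\Gamma\Delta_n+4\Gamma\varepsilon^2$. Equivalently,

$$E_{n+1}-4\Gamma\varepsilon^2\le\psi^2(E_n-4\Gamma\varepsilon^2).$$

Iterating gives $E_n\le2\psi^{2n}\|\mathbf h^0\|^2+4\Gamma\varepsilon^2$. The lower bound in (15) then gives $\kappa X_n^2\le4\psi^{2n}\|\mathbf h^0\|^2+16\Gamma\varepsilon^2$, which implies (13). ∎

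The converse holds separately for each series, spectrum and RIC bound.

*Theorem 4.2:* Fix $\delta$ and $\Lambda$ as in Definition 3.1, and any $q$ positive on $\Lambda$. Let $(\ell,L)=(\ell_*,L_*)$. Suppose that either

- (a) $L\le2$, $r>R(\mu)$, and $K$ is sufficiently large; or
- (b) $L>2$ and $K=1$.

Then there are a matrix $\mathbf A$ with $m<N$, $\delta_{3K}\le\delta$ and $\mathbf{AA}^H$ of spectrum $\Lambda$, and a $K$-sparse $\mathbf x$, for which PSIHT with $\mathbf e=\mathbf 0$ and $\mathbf x^0=\mathbf 0$ fails. In case (a), every iterate misses an index of $\operatorname{supp}(\mathbf x)$. In case (b), the iterates are unbounded. No ties occur in the thresholding.

*Proof:* (a) Take the orbit of Lemma 3.3 and put $\mathbf M=\mathbf I-\mathbf B_0$. The spectrum of $\mathbf B_0$ lies in $(\ell,L)\subset(0,2)$, so $\|\mathbf M\|<1$. We add coordinates that steer the zero vector close to this orbit, and then apply Lemma 3.1(b).

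*Step 1: steering.* Let $\boldsymbol\Pi_n$ be the coordinate projection onto $T_{n\bmod2}$. For a real sequence $(\sigma_n)_{n\ge0}$, consider

$$\boldsymbol\zeta^{n+1}=\bar{\mathbf x}+\mathbf M(\boldsymbol\xi^n-\bar{\mathbf x})+\sigma_n\mathbf{Mv}^0,\qquad \boldsymbol\xi^{n+1}=\boldsymbol\Pi_{n+1}\boldsymbol\zeta^{n+1},\qquad\boldsymbol\xi^0=\mathbf 0.\tag{17}$$

If $(\sigma_n)=(1,0,0,\dots)$, then $\boldsymbol\zeta^n=\bar{\mathbf z}^{n\bmod2}$ for all $n\ge1$. Since $\|\mathbf M\|<1$, a uniformly small change in $(\sigma_n)$ causes a uniformly small change in $(\boldsymbol\zeta^n)$.

The sequences $(\theta^n)_{n\ge0}$ with $\theta\in(1-L,1-\ell)$ span a dense subspace of the sequences tending to zero, in the supremum norm. This follows from the Hahn–Banach theorem: a summable sequence annihilating all of them defines a power series that vanishes on an interval, so it is zero.

We can therefore choose $\sigma_n=\sum_{k=1}^{d}c_k\theta_k^n$, with each $\theta_k$ in that interval, so that the following holds. For all $n\ge1$, the entries of $\boldsymbol\zeta^n$ on $T_{n\bmod2}$ exceed its other entries in modulus by a fixed positive margin. Adding terms with $c_k=0$ makes $K=K_0+d$ any sufficiently large integer.

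*Step 2: generating the steering sequence.* Let $\boldsymbol\Theta=\operatorname{diag}(\theta_k)$ and $\mathbf W=\mathbf{Mv}^0(c_1,\dots,c_d)$. For small $\epsilon>0$, set

$$\mathbf B_1=\begin{pmatrix}\mathbf B_0&\epsilon\mathbf W\\ \epsilon\mathbf W^T&\mathbf I-\boldsymbol\Theta\end{pmatrix},\qquad \mathbf x=\begin{pmatrix}\bar{\mathbf x}\\ \epsilon^{-1}\mathbf 1\end{pmatrix}.$$

The spectrum of $\mathbf B_1$ lies in $(\ell,L)$. Run (2) from zero with $\mathbf B_1$, but prescribe the support at step $n$ to be $T_{n\bmod2}$ together with the $d$ new indices. Write the iterates as $(\boldsymbol\xi^n,\epsilon^{-1}(\mathbf 1-\boldsymbol\omega^n))$. They obey (17) with $\mathbf W\boldsymbol\omega^n$ in place of $\sigma_n\mathbf{Mv}^0$, and

$$\boldsymbol\omega^{n+1}=\boldsymbol\Theta\boldsymbol\omega^n+\epsilon^2\mathbf W^T(\boldsymbol\xi^n-\bar{\mathbf x}),\qquad\boldsymbol\omega^0=\mathbf 1.$$

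At $\epsilon=0$, this recursion for $(\boldsymbol\xi,\boldsymbol\omega)$ reproduces Step 1. Its two alternating affine maps are then strict contractions in the norm $\|\boldsymbol\xi\|+C\|\boldsymbol\omega\|$, for large $C$. Hence the trajectory is continuous in $\epsilon$ at $0$, uniformly in $n$.

For $n\ge1$, the new entries have modulus at least $(1-\max_k|\theta_k|-o(1))/\epsilon$. So we can fix a small $\epsilon$ for which, before each projection, the $K$ prescribed entries exceed all other entries by a fixed positive margin.

*Step 3: the sensing matrix.* Apply Lemma 3.1(b) to $\mathbf B_1$ with tolerance $\epsilon'$, and extend $\mathbf x$ by zeros. The iteration with prescribed supports depends only on the leading diagonal block of $\mathbf B$. Since $\|\mathbf I-\mathbf B_1\|<1$, its trajectory is bounded and changes by $O(\epsilon')$, uniformly in $n$. Each entry of $\mathbf z^n$ outside that block is also $O(\epsilon')$.

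For small $\epsilon'$ the margin survives, so by induction $H_K$ selects exactly the prescribed supports. None of these contains $\operatorname{supp}(\mathbf x)$.

(b) Apply Lemma 3.1(b) to a scalar in $(\max\{\ell,2\},L)$, with tolerance so small that $\gamma=B_{11}>2$ and $|B_{i1}|<\gamma-2$ for $i\ne1$. Let $\mathbf x$ be the first coordinate vector. For $n\ge1$ we have $|1-(1-\gamma)^n|\ge(\gamma-2)(\gamma-1)^{n-1}$. By induction, $H_1$ always selects the first index and $\mathbf x^n=(1-(1-\gamma)^n)\mathbf x$. ∎

### B. Analysis of PSHTP

We refine the argument of [2], [6] using the fact that, after a pursuit step, little of the error lies on the current support.

*Theorem 4.3:* Suppose that (3) holds and $\delta_{2K}\le\delta\le1/\sqrt2$. Put $\sigma=\sqrt{1-\delta^2}$ and

$$\gamma=\begin{cases}(1-\mu)(\sigma+\delta),&\mu\le1,\\ \sqrt2\,(\mu-1)\delta,&\mu>1.\end{cases}$$

For $n\ge1$, the PSHTP iterates satisfy $\|\mathbf h^{n+1}\|\le\psi\|\mathbf h^n\|+\phi\|\mathbf e\|$, where

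$$\psi=\frac{\sqrt2\,r+\gamma}\sigma,\qquad \phi=\frac{\sqrt2}\sigma\Big(\sqrt{L\beta_{\max}}+|1-\mu|\sqrt{1+\delta}\Big)+\frac{\sqrt{1+\delta}}{1-\delta}.$$

In particular, PSHTP converges linearly and stably if $\sqrt2\,r+\gamma<\sigma$.

*Proof:* Let $T$ and $T'$ be the sets used to compute $\mathbf x^n$ and $\mathbf x^{n+1}$, and let $U=S\cup T\cup T'$. Write $\mathbf h=\mathbf h^n$ and $\mathbf d=\mathbf{Dh}+\mathbf g$. Then $\mathbf z^{n+1}=\mathbf x+(1-\mu)\mathbf h+\mathbf d$, and $\|\mathbf d_U\|\le r\|\mathbf h\|+\varepsilon$ by (4).

Thresholding gives $\|\mathbf z^{n+1}_{S\setminus T'}\|\le\|\mathbf z^{n+1}_{T'\setminus S}\|$. So any decomposition $\mathbf z^{n+1}=\tilde{\mathbf x}+\tilde{\mathbf d}$ with $\tilde{\mathbf x}$ supported in $S$ satisfies

$$\|\tilde{\mathbf x}_{\overline{T'}}\|\le\|\tilde{\mathbf d}_{S\setminus T'}\|+\|\tilde{\mathbf d}_{T'\setminus S}\|.\tag{18}$$

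For $\mu>1$, take $\tilde{\mathbf x}=\mathbf x_T+\mu\mathbf x_{\overline T}$ and $\tilde{\mathbf d}=(1-\mu)\mathbf h_T+\mathbf d$. Since $|\tilde x_i|\ge|x_i|$, (18) gives

$$\|\mathbf x_{\overline{T'}}\|\le\sqrt2(\mu-1)\|\mathbf h_T\|+\sqrt2\|\mathbf d_U\|.$$

For $\mu\le1$, take $\tilde{\mathbf x}=\mathbf x$. Then (18) gives

$$\|\mathbf x_{\overline{T'}}\|\le(1-\mu)(\|\mathbf h_S\|+\|\mathbf h_{\overline S}\|)+\sqrt2\|\mathbf d_U\|.$$

Here $\sigma\|\mathbf h_S\|+\delta\|\mathbf h_{\overline S}\|\le\|\mathbf h\|$ by Cauchy–Schwarz, and $\|\mathbf h_{\overline S}\|\le\|\mathbf h_T\|$. Since $\delta\le\sigma$, Lemma 3.4 yields

$$\|\mathbf h_S\|+\|\mathbf h_{\overline S}\|\le\frac{\|\mathbf h\|}\sigma+\Big(1-\frac\delta\sigma\Big)(\delta\|\mathbf h\|+\varepsilon')\le(\sigma+\delta)\|\mathbf h\|+\varepsilon'.$$

In both cases, by the first bound of Lemma 3.4,

$$\|\mathbf x_{\overline{T'}}\|\le(\sqrt2\,r+\gamma)\|\mathbf h\|+\sqrt2\,(\varepsilon+|1-\mu|\varepsilon').$$

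The second bound of Lemma 3.4, applied to $T'$, finishes the proof. ∎

## V. Implications of the Analysis

*1) Comparison with (1).* Take $\ell=(1-\delta_{3K})\beta_{\min}$ and $L=(1+\delta_{3K})\beta_{\max}$. Then (1) reads $r<1/\eta-|1-\mu|$. We claim that

$$R(\mu)>1/\eta-|1-\mu|\qquad\text{for every }\mu\in(0,2),\ \mu\ne1.$$

For $\mu<1$, this holds because $R(1)=1/\eta$ and $R'<1$. For $\mu>1$, (7) gives $R>b=\nu^2-R^2$, and hence $R(\mu)>R(2-\mu)$. So (12) is strictly weaker than (1), even before the gain from (5). Table I shows the difference. Where (1) applies, the rate in [6] may be better than the one in (13).

TABLE I. Supremum of the admissible radius $r$ (rounded)

| $\mu$ | 0.25 | 0.5 | 0.75 | 1 | 1.25 | 1.5 | 1.75 |
|---|---|---|---|---|---|---|---|
| Condition (1) | none | 0.118 | 0.368 | 0.618 | 0.368 | 0.118 | none |
| Exact value $R(\mu)$ | 0.059 | 0.207 | 0.401 | 0.618 | 0.467 | 0.258 | 0.079 |

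*2) Short steps.* If $\ell+L\le2$, condition (12) becomes

$$\frac1\ell-\frac1L<2.\tag{19}$$

Let $\delta_{3K}\le\delta$. IHT with step $\mu\le1$ then converges if $\mu>\delta/(1-\delta^2)$. For $\delta=0.1$, this lowers the endpoint of the step size window from $0.424$ to $0.101$.

*3) The pseudo-inverse step.* For $q(t)=1/t$ we have $\ell_*=(1-\delta)/\max\Lambda$ and $L_*\le1$. By (19), PSIHT converges if

$$\max\Lambda<3(1-\delta),$$

however small $\min\Lambda$ is. If $\min\Lambda\le1+\delta$, then $L_*=1$, and the constant $3$ is optimal by Theorem 4.2. Condition (1) requires both $\max\Lambda<\eta^2(1-\delta)$ and $\min\Lambda>(1+\delta)/\eta$. In particular, (1) bounds the ratio $\beta_{\max}/\beta_{\min}$ by $\eta^3\approx4.24$, while (12) allows it to be arbitrarily large.

*4) A limit on all series.* Suppose $\max\Lambda\ge1+\delta$. Take a measure with mean $1+\delta$ and move mass proportionally to $0$ until the mean is $1-\delta$. This shows that $\ell_*/L_*\le(1-\delta)/(1+\delta)$, that is, $r\ge\delta\mu$.

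On the other hand, $R(\mu)\le\mu/\eta$. For $\mu\le1$ this is immediate from the formula. For $\mu>1$, (9) gives $R\le\sqrt{ab}\le\mu\nu-R^2\le1-R^2$. So for such spectra, no choice of $q$ gives a guarantee with $\delta>1/\eta$, even if $q$ is designed from $\Lambda$. What could be enlarged in (1) is the set of admissible series, and (12) describes that set up to its boundary.

*5) The pursuit algorithm.* With $(\ell,L)$ as in item 1 and $\delta=\delta_{2K}$, the contraction factor of [6, Theorem 4.2] is $\sqrt2(r+|1-\mu|)/\sigma$. The factor in Theorem 4.3 is strictly smaller whenever $\mu\ne1$ and $\delta<1/\sqrt2$. As $\delta\to0$, our condition becomes

$$r<\min\{1,\mu\}/\sqrt2 .$$

This permits every $\mu>0$, whereas [6] requires $|1-\mu|<1/\sqrt2$.

The limiting condition is sharp. Suppose $\min\{1,\mu\}/2<c<r/\sqrt2$, and let

$$\mathbf Y=\begin{pmatrix}-1&1\\1&1\end{pmatrix},\qquad\mathbf X=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

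First let the pursuit step on a set $T$ return exactly $\mathbf x_T$, and use the following matrix $\mathbf B_1$ for $\mathbf B$.

- If $\mu\le1$, take $K=1$, $\mathbf B_1=\mu\mathbf I+c\mathbf Y$ and $\mathbf x=(1,0)$. The set $\{2\}$ produces $\mathbf z=(\mu-c,c)$ and is selected again.
- If $\mu>1$, take $K=2$, $\mathbf B_1=\mu\mathbf I+c\,\mathbf Y\otimes\mathbf X$ and $\mathbf x=(1,1,0,0)$. The sets $\{2,3\}$ and $\{1,4\}$ produce $(\mu,1-c,0,c)$ and $(1-c,\mu,c,0)$, so they alternate forever.

In both cases $\mathbf B_1$ has spectrum in $(\ell,L)$. Apply Lemma 3.1(b) with $\Lambda=\{2,3\}$, an affine $q$ with $q(2)=\ell$ and $q(3)=L$, and small $\delta$ and $\epsilon$. Then (3) holds. The noiseless pursuit step returns $\mathbf x_T+O(\delta)$ by Lemma 3.4, so the finitely many strict comparisons above persist. Thus PSHTP fails from a suitable initial point on matrices with arbitrarily small RIC. We do not determine the exact region for PSHTP at a fixed $\delta>0$.
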